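# Undirected source location with bounded demands: linear time for every separable objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Source Location* (SL) problem we are given a network with integral capacities, node costs and node demands $d(v)$. We seek a cheapest node set $S$ such that the maximum flow value $\lambda(v,S)$ is at least $d(v)$ for every node $v$. Kortsarz and Nutov solved undirected SL in linear time when the largest demand $\Delta$ is at most 3. We give a deterministic linear time algorithm for every fixed $\Delta$.

This is one consequence of a representation theorem for undirected networks. For fixed $k$, a circuit of linear size, constructible in linear time, describes the values $\min\{k,\lambda(v,S)\}$ for all nodes $v$ and all sets $S$ at once. Hence the cost of $S$ plus arbitrary node penalties depending on these values can be minimized in linear time. For fixed $\Delta$ we also solve maximum-cover source location in polynomial time, count the feasible source sets with linearly many arithmetic operations, and describe their convex hull by an extended formulation of linear size. Under the Exponential Time Hypothesis, the dependence on $\Delta$ cannot be subexponential. Moreover, already for $k=6$, the circuit cannot in general be replaced by a network of bounded treewidth.

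## 1 Introduction

A *network* is a graph $G=(V,E)$ with integral edge capacities $u(e)$. Networks are undirected unless stated otherwise, and $n=|V|$, $m=|E|$. For a node $v$ and a set $S\subseteq V$ of *sources*, $\lambda(v,S)$ is the value of a maximum flow between $v$ and $S$; it is infinite if $v\in S$. Given integral demands $d(v)$, the set $S$ is *feasible* if $\lambda(v,S)\ge d(v)$ for all $v$. Given also costs $c(v)$, *Source Location* (SL) asks for a feasible set of minimum cost. Let $\Delta=\max_v d(v)$.

With unit capacities, SL asks where to put servers so that each user $v$ keeps access to a server after any $d(v)-1$ link failures. Here $\Delta$ is typically small, but meeting all the demands is only one possible goal. An operator may have a fixed budget, may pay a penalty that depends on each user's shortfall, or may need the probability that the demands are met when servers fail at random. We call an objective *separable with threshold $k$* if it has the form

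$$c(S)+\sum_{v\in V}\pi_v\big(\min\{k,\lambda(v,S)\}\big),$$

where the functions $\pi_v:\{0,\dots,k\}\to\mathbb R\cup\{\infty\}$ are arbitrary. They need not be monotone. SL is the case in which $k\ge\Delta$ and $\pi_v$ is infinite below $d(v)$ and zero otherwise.

We summarize the earlier work. SL is in P if the costs are uniform or the demands are uniform [14, 1]. In general it is strongly NP-hard [11], and it admits approximation ratio $O(\Delta)$ [8]. Kortsarz and Nutov [7] solved SL on trees in time $O(n\Delta^3)$, and obtained a linear time algorithm for $\Delta\le3$ by replacing the network with an equivalent tree. We know of no published polynomial algorithm for any fixed $\Delta\ge4$. The *maximum-cover* problem, where $p$ sources should satisfy a set of nodes of maximum weight, has reached the same point: Sugihara and Ito solved it for uniform demand 2 [12] and 3 [13]. Closely related problems are hard for small demands. Directed SL is Set-Cover hard for $\Delta=1$ [7]. The undirected node-connectivity version with unit costs is solvable in linear time for $\Delta\le3$, but is NP-hard for $\Delta=4$ [5].

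We show that for undirected edge-connectivity no fixed threshold is hard, whatever the separable objective. Let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $K=\{0,\dots,k\}$. As in [11], we allow sources of limited strength. A *supply* is a function $x:V\to K$, and the flow it can deliver to $v$, truncated at $k$, is

$$\lambda_x(v)=\min\Big\{k,\ \min_{v\in X\subseteq V}\big(x(X)+u(\delta(X))\big)\Big\}.$$

If $x$ equals $k$ on $S$ and $0$ elsewhere, then $\lambda_x(v)=\min\{k,\lambda(v,S)\}$. We also allow $q$ *services*, each with its own supply. Then $x:V\to K^q$, and $\lambda_x(v)\in K^q$ is defined coordinatewise. Take a variable $y[v,a,b]$ for every $v\in V$ and $a,b\in K^q$, and put

$$\Phi=\sum_{x:V\to K^q}\ \prod_{v\in V}y[v,x(v),\lambda_x(v)].$$

This polynomial has one monomial per supply, recording what every node provides and receives. A *circuit* is an acyclic collection of binary addition and multiplication gates whose inputs are variables and the constants $0,1$. Our main result is:

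**Theorem 1.1** *There is a deterministic algorithm that, given an undirected network and integers $k\ge2$, $q\ge1$, constructs a circuit for $\Phi$ of size at most $f(k,q)\,n$ in time $f(k,q)\,n+O(km)$, where $f(k,q)=2^{(kq)^{O(1)}}$.*

The circuit uses no subtraction, so it can be evaluated in any commutative semiring. Counting an arithmetic operation as one step, we obtain:

**Theorem 1.2** *In undirected networks, any separable objective with threshold $k\ge 2$ can be minimized deterministically in time $2^{k^{O(1)}}n+O(km)$. In particular, undirected* SL *is solvable in linear time for every fixed $\Delta$. Furthermore, for undirected networks and fixed $\Delta$:*

*(i) Given node weights, nonnegative integral costs and a budget $p\ge1$, a set of cost at most $p$ that satisfies the demands of a maximum weight set of nodes can be found in time $O(np^2+m)$.*

*(ii) For fixed $q$, a cheapest family of $q$ pairwise disjoint feasible sets, if one exists, can be found in linear time.*

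*(iii) The number of feasible sets can be computed with $O(n+m)$ operations. So can the probability that $S$ is feasible, when nodes belong to $S$ independently with given probabilities.*

*(iv) The convex hull of the incidence vectors of the feasible sets is a projection of a polytope with $O(n)$ variables and constraints.*

The last theorem shows that an exponential dependence on $\Delta$ is to be expected. It also shows that the equivalent tree of [7] has no direct analogue for larger thresholds.

**Theorem 1.3** *(i) Unless the Exponential Time Hypothesis fails, undirected* SL *has no $2^{o(\Delta)}n^{O(1)}$ time algorithm, even for unit capacities.*

*(ii) For every $w$ there is an undirected network $G=(V,E)$ such that no undirected network of treewidth at most $w$ on a superset of $V$ has the same values $\min\{6,\lambda(v,S)\}$ as $G$ for all $v\in V$, $S\subseteq V$.*

We use several known tools. Dynamic programming over lean tree decompositions was developed by Cygan et al. [3], and we compute such a decomposition with Korhonen's algorithm [6]. Our tables are indexed by a description of each side of a cut. This idea appears in [7] for trees, and in Chalermsook et al. [2] for bounded treewidth; we also use the mimicking networks of [2]. Colorings are a standard way to sum over boundedly many elements of a sparse graph; see Toruńczyk [15], who also uses semiring circuits.

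In our setting, neither the solution nor the bags of the decomposition have bounded size. The new step is a description of the flow that one branch of the decomposition can receive from the others (Lemmas 2.3 and 2.5, and Corollary 2.4). If many branches contain sources, every branch can receive as much as its boundary admits. Otherwise, distant groups of sources interact only through the sum of one integer per group.

We prove the three theorems in Sections 2, 3 and 4, in this order.

## 2 Proof of Theorem 1.1

Call a quantity *bounded* if it is at most $2^{(kq)^{O(1)}}$. The values $\lambda_x(v)$ depend on the network only through the numbers $\min\{k,u(\delta(X))\}$. We may therefore replace each edge $e$ by $\min\{k,u(e)\}$ parallel unit edges. We then pass to the Nagamochi–Ibaraki certificate [10], a subgraph with at most $kn$ edges that preserves these numbers. This takes $O(n+km)$ time. Since $\Phi$ is the product of the polynomials of the connected components, we assume that $G$ is connected.

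Let $T$ be a tree, and let $\{W_t\}$ be a partition of $V$ into possibly empty sets indexed by the vertices of $T$. Fix a vertex $t$. Each component of $T-t$ defines a *part at $t$*, namely the union of its sets $W_{t'}$. Denote the parts at $t$ by $C_1,\dots,C_r$, and write

$$R=\{1,\dots,r\},\qquad F_0=\delta(W_t),\qquad F_i=\delta(C_i),\qquad B=F_1\cup\dots\cup F_r .$$

Every edge of $B$ lies in exactly two of the sets $F_0,\dots,F_r$.

**Lemma 2.1** *In time $k^{O(k^2)}n$ one can find $T$ and $\{W_t\}$ such that at every vertex $t$:*

*(i) each part $C_i$ is a nonempty proper subset of $V$, and $|F_i|<k$;*

*(ii) if $X\subseteq V$ and $|\delta(X)|<k$, then one of $X$ and $V-X$ is disjoint from $W_t$ and is incident to at most $|\delta(X)|$ edges of $B$.*

**Proof:** Korhonen [6, Theorem 1.2] computes a $k$-lean tree decomposition of a graph with $n'$ vertices and $m'$ edges in deterministic time $k^{O(k^2)}n'+O(m')$. We need two of its properties. Adjacent bags share fewer than $k$ vertices. If $A_1,A_2$ are subsets of the same bag, then any vertex set that meets all paths from $A_1$ to $A_2$ has size at least $\min\{k,|A_1|,|A_2|\}$.

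Apply this to the graph that has a $k$-clique $L_v$ for each $v\in V$ and, for each edge $e=vv'$, a vertex $e$ adjacent to all of $L_v\cup L_{v'}$. Every clique lies in a bag. The bag containing $L_v$ is unique, since adjacent bags share fewer than $k$ vertices. Put $v$ in $W_t$ if this is the bag of $t$.

For $e=vv'$, both $L_v+e$ and $L_{v'}+e$ are cliques. Hence $e$ lies in the bags containing $L_v$ and $L_{v'}$, and in all bags between them. So $F_i$ is contained in the intersection of the bag of $t$ with an adjacent bag. In particular, $|F_i|<k$, and $B$ lies in the bag of $t$.

Suppose that $|\delta(X)|<k$. Let $A_1$ consist of those vertices of the bag of $t$ that belong to some $L_v$ with $v\in X$, or are edges with an end in $X$. Define $A_2$ in the same way for $V-X$. The set $\delta(X)$ meets all paths from $A_1$ to $A_2$. Thus one of $A_1,A_2$ has size at most $|\delta(X)|<k$, and so contains no whole clique $L_v$. This gives (ii).

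Finally, repeatedly delete leaves $t$ with $W_t=\emptyset$. At the remaining vertices this only removes empty parts, and afterwards (i) holds. □

By (ii), no cut with fewer than $k$ edges splits $W_t$. As in [7], we shrink each nonempty $W_t$ to a single node $h$, whose supply is $\min\{k,x(W_t)\}$. The original polynomial is recovered by substituting

$$\sum_{x:W_t\to K^q,\ \min\{k,x(W_t)\}=a}\ \ \prod_{v\in W_t}y[v,x(v),b]$$

for $y[h,a,b]$, where the minimum is coordinatewise. Scanning $W_t$ and keeping the truncated partial sums computes these expressions with a bounded number of gates per node. Shrinking preserves (i) and (ii), so from now on $W_t$ is empty or consists of one node $h$.

We first analyze a single service. Let $C$ be a part and $F=\delta(C)$. The *type* of $C$ under a supply $x$ is the function

$$\tau(Z)=\min_{X\subseteq C}\big(x(X)+|\delta(X)\,\triangle\,Z|\big),\qquad Z\subseteq F,$$

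where $\triangle$ denotes symmetric difference. It depends only on the supply in $C$, and $X=\emptyset$ shows that $\tau(Z)\le|Z|$. A function is *realizable* for $C$ if it is the type of $C$ under some supply. Note that $V-C$ is also a part, at an adjacent vertex of $T$.

**Lemma 2.2** *Let $\tau$ and $\sigma$ be the types of $C$ and $V-C$ under $x$.*

*(i) For every $v\in C$,*

$$\lambda_x(v)=\min\Big\{k,\ \min_{v\in X\subseteq C}\big(x(X)+|\delta(X)\setminus F|+\sigma(\delta(X)\cap F)\big)\Big\}.\tag{1}$$

*(ii) $\tau(F)=0$ if and only if $x$ vanishes on $C$.*

*(iii) From $k$ and $|F|$ alone one can list, in time $2^{O(k^5\log k)}$, a family of functions $2^F\to K$ that contains every realizable function.*

**Proof:** For $X\subseteq C$ and $X'\subseteq V-C$ we have

$$|\delta(X\cup X')|=|\delta(X)\setminus F|+|\delta(X')\,\triangle\,(\delta(X)\cap F)|.$$

Adding the supplies and minimizing over $X'$ gives (i).

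Next, $\tau(F)=0$ means that $x(X)=0$ and $\delta(X)=F$ for some $X\subseteq C$. The second condition says that $\delta(C-X)=\emptyset$. As $G$ is connected and $C\ne V$, this is equivalent to $X=C$. This proves (ii).

For (iii), take $G[C]$ with the edges of $F$, and give each edge of $F$ its own new terminal as its outer end. Add one more terminal, joined to each $v\in C$ by $x(v)$ edges. Then $\tau(Z)$ is the size of a minimum cut separating the terminals of $Z$ from all other terminals, and it is less than $k$. By [2, Theorem 1.1], for every graph with $\ell$ terminals there is a graph with $O(\ell k^4)$ edges that has the same minimum cut values, truncated at $k$, for all bipartitions of the terminals. Here $\ell\le k$, so it suffices to list the truncated terminal cut functions of all multigraphs with $O(k^5)$ edges. □

The functions listed in (iii) are called *candidates*. A part, or its type, is *active* if $\tau(F)>0$. By (ii), each part has exactly one inactive realizable type.

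Now fix $t$ and $x$, and let $a=x(W_t)$. Let $\tau_i$ and $\sigma_i$ be the types of $C_i$ and $V-C_i$. Our aim is to express $\sigma_i$ and $\lambda_x(h)$ through $a,\tau_1,\dots,\tau_r$. Statements about $h$ apply when $W_t=\{h\}$. For $Y\subseteq B$ and $I\subseteq R$ put

$$\rho(Y,I)=|Y\cap F_0|+\sum_{l\in I}\tau_l(F_l\setminus Y).$$

**Lemma 2.3** *For every $i\in R$ and $Z\subseteq F_i$,*

$$\sigma_i(Z)=\min\Big\{|Z|,\ a+\min_{Y\subseteq B,\ Y\cap F_i=F_i\setminus Z}\rho(Y,R-i)\Big\}.\tag{2}$$

*Also,*

$$\lambda_x(h)=\min\Big\{k,\ a+\min_{Y\subseteq B}\rho(Y,R)\Big\}.\tag{3}$$

*The equalities remain true if we require $|Y\setminus F_i|<k$ in (2), and $|Y|<k$ in (3).*

**Proof:** Let $Y\subseteq B$ satisfy $F_i\setminus Y=Z$. Take $X_0=W_t$ and any sets $X_l\subseteq C_l$ for $l\in R-i$, and let $X'$ be their union. Put $A_l=\delta(X_l)\,\triangle\,(F_l\setminus Y)$. Each edge of $B$ lies in exactly two of $F_0,\dots,F_r$, so the symmetric difference of the sets $A_l$, $l\in(R-i)\cup\{0\}$, is $\delta(X')\,\triangle\,Z$. Since $A_0=Y\cap F_0$,

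$$x(X')+|\delta(X')\,\triangle\,Z|\ \le\ a+|Y\cap F_0|+\sum_{l\in R-i}\big(x(X_l)+|A_l|\big),\tag{4}$$

with equality if the sets $A_l$ are pairwise disjoint. Choosing each $X_l$ to attain $\tau_l(F_l\setminus Y)$ gives $\sigma_i(Z)\le a+\rho(Y,R-i)$. As $\sigma_i(Z)\le|Z|$, the left side of (2) is at most the right side.

For the converse we may assume that $\sigma_i(Z)<|Z|$. Let $X'\subseteq V-C_i$ attain $\sigma_i(Z)$, and let $X=X'\cup C_i$. Then $\delta(X)=(\delta(X')\,\triangle\,Z)\,\triangle\,(F_i\setminus Z)$, so

$$|\delta(X)|\le\sigma_i(Z)+|F_i|-|Z|<|F_i|<k .$$

The set $X$ is incident to all of $F_i$, hence to more than $|\delta(X)|$ edges of $B$. The conclusion of Lemma 2.1(ii) must therefore hold for $V-X$. Thus $W_t\subseteq X$, and fewer than $k$ edges of $B$ have an end outside $X$.

Let $Y$ consist of $F_i\setminus Z$ and the edges of $B\setminus F_i$ with an end outside $X$. Then $|Y\setminus F_i|<k$. Put $X_l=X\cap C_l$. An edge common to two of the sets $A_l$ would belong to $B\setminus F_i$. If such an edge has both ends in $X$, it lies in no $A_l$. If its end in $C_l$ is outside $X$, it does not lie in $A_l$. So the sets $A_l$ are disjoint, equality holds in (4), and $\sigma_i(Z)\ge a+\rho(Y,R-i)$.

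For (3), use (4) with no part omitted and with $Z=\emptyset$. The union $X'$ contains $h$, which gives "$\le$". If $\lambda_x(h)<k$, let $X\ni h$ attain it. Then $|\delta(X)|<k$ and $X$ meets $W_t$, so Lemma 2.1(ii) again holds for $V-X$. The set $Y$ of edges of $B$ with an end outside $X$ has size less than $k$, and it gives equality in (4) as before. □

**Corollary 2.4** *If at least $4k$ parts at $t$ are active, then $\sigma_i(Z)=|Z|$ for all $i$ and $Z$, and $\lambda_x(h)=k$.*

**Proof:** A set $Y$ with $|Y\setminus F_i|<k$ meets $F_l$ for at most $3(k-1)$ indices $l\in R-i$. So more than $k$ active indices $l\ne i$ have $Y\cap F_l=\emptyset$, and each contributes at least 1 to $\rho(Y,R-i)$. The same count applies to (3). □

It remains to treat the case of few active parts. Call distinct $l,l'\in R$ adjacent if $F_l\cap F_{l'}\ne\emptyset$. This graph on $R$ has maximum degree less than $k$, and all distances below refer to it. For $Q\subseteq R$, let $N(Q)$ be the set of indices within distance $k$ of $Q$. Let $B(Q)$ be the union of the sets $F_l$ with $l$ within distance $k-1$ of $Q$. Note that if $l\in R$ and $F_l$ meets $B(Q)$, then $l\in N(Q)$. Define

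$$\mu(Q)=\min\{\rho(Y,N(Q)):\ Y\subseteq B(Q),\ |Y|<k\},$$

$$\mu_i(Q,Z)=\min\{\rho(Y,N(Q+i)-i):\ Y\subseteq B(Q+i),\ Y\cap F_i=F_i\setminus Z,\ |Y\setminus F_i|<k\}.$$

In particular, $\mu(\emptyset)=0$.

**Lemma 2.5** *Let $Q_1,\dots,Q_s\subseteq R$ be at pairwise distance more than $4k$, and suppose that their union contains all active indices. Let $j=\mu(Q_1)+\dots+\mu(Q_s)$. For $i\in R$, let $Q(i)$ be the unique one of these sets within distance $2k$ of $i$, or $\emptyset$ if there is none. Then*

$$\sigma_i(Z)=\min\{|Z|,\ a+j-\mu(Q(i))+\mu_i(Q(i),Z)\},\qquad \lambda_x(h)=\min\{k,a+j\}.\tag{5}$$

**Proof:** Let $\mathcal Q$ consist of $Q(i)+i$ and those sets $Q_g$ that differ from $Q(i)$. Its members are at pairwise distance more than $2k$. Hence the sets $N(Q)$, $Q\in\mathcal Q$, are disjoint, and so are the sets $B(Q)$. If $Y$ is a union of sets $Y_Q\subseteq B(Q)$, $Q\in\mathcal Q$, then

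$$\rho(Y,R-i)=\sum_{Q\in\mathcal Q}\rho(Y_Q,N(Q)-i).\tag{6}$$

Indeed, $Y\cap F_l=Y_Q\cap F_l$ for $l\in N(Q)$. An index $l$ outside all the sets $N(Q)$ is inactive and has $Y\cap F_l=\emptyset$, so it contributes 0. Choosing the sets $Y_Q$ optimally and applying (2) proves "$\le$" in the formula for $\sigma_i(Z)$.

For the converse, take any $Y$ allowed in (2) with $|Y\setminus F_i|<k$. View $Y$ as a multigraph on $R$, in which an edge of $F_0\cap F_l$ is a loop at $l$. Let $P$ consist of $i$ and the active indices. Remove from $Y$ the edges of every component disjoint from $P$. This keeps $Y\cap F_i$ and does not increase $\rho(Y,R-i)$, since the indices of such a component now contribute 0.

Let $e\notin F_i$ be a remaining edge. A shortest path in $Y$ from $P$ to the ends of $e$ avoids $e$. It uses at most one edge of $F_i$ and at most $k-2$ other edges. So $e\in B(P)$. Clearly $F_i\subseteq B(P)$ as well. Therefore $Y$ is the union of the sets $Y_Q=Y\cap B(Q)$, $Q\in\mathcal Q$, and these satisfy the conditions in the definitions of $\mu$ and $\mu_i$. Now (6) and the restricted form of (2) give "$\ge$".

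The formula for $\lambda_x(h)$ follows from (3) by the same argument, with $\mathcal Q=\{Q_1,\dots,Q_s\}$ and with $P$ the set of active indices. □

We now build the circuit for $q$ services. Types, candidates and supplies become $q$-tuples, a superscript $\alpha$ denotes a service, and the formulas above are applied to each service separately.

Root $T$, and let $V_t$ be the union of the sets $W_{t'}$ in the subtree of $t$. For a non-root vertex $t$ and candidates $\tau,\sigma$ on $\delta(V_t)$, define

$$D_t(\tau,\sigma)=\sum_x\ \prod_{v\in V_t}y[v,x(v),\lambda_x^\sigma(v)].$$

The sum is over all $x:V_t\to K^q$ under which $V_t$ has type $\tau$, and $\lambda_x^\sigma(v)$ is the right side of (1) for $C=V_t$. Working from the leaves up, we create a gate for each pair $(\tau,\sigma)$ and maintain the following invariant:

*If $\sigma$ is realizable for $V-V_t$, then the gate for $(\tau,\sigma)$ computes $D_t(\tau,\sigma)$.*

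These gates also tell us which types are realizable for $V_t$. The function $\sigma^*(Z)=|Z|$ is realized in every service by giving supply $k$ to all nodes of $V-V_t$. So $\tau$ is realizable exactly when the gate for $(\tau,\sigma^*)$ computes a nonzero polynomial. As there is no subtraction, this can be recorded in constant time per gate.

Let $C_r=V-V_t$. The other parts at $t$ belong to its children, whose tables we denote by $D_1,\dots,D_{r-1}$. Fix $\tau$ and $\sigma$. A *configuration* is a tuple $(a,\tau_1,\dots,\tau_r)$, where $a\in K^q$ is the supply of $W_t$, each $\tau_i$ with $i<r$ is realizable for $C_i$, and $\tau_r=\sigma$. Define $D_r(\tau_r,\sigma_r)$ to be 1 if $\sigma_r=\tau$, and 0 otherwise. If $\sigma$ is realizable, then

$$D_t(\tau,\sigma)=\sum_{(a,\tau_1,\dots,\tau_r)}y[h,a,b]\ \prod_{i\in R}D_i(\tau_i,\sigma_i).\tag{7}$$

The sum is over all configurations, and $\sigma_i$ and $b=\lambda_x(h)$ are given by (2) and (3). If $W_t=\emptyset$, then $a=0$ and the factor $y[h,a,b]$ is omitted.

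To verify (7), fix a supply of type $\sigma$ on $C_r$, and group the supplies on $V_t$ by their configuration. Within a group, the types $\sigma_i$ and the value $b$ are constant by Lemma 2.3, and $\sigma_r$ is the type of $V_t$. By (1), the values received in $C_i$ depend only on $\sigma_i$ and the supply in $C_i$. Hence the sum over the group factorizes as stated.

All the $\sigma_i$ occurring in (7) are realizable, so the invariant applies to the gates of the children. At the root every part belongs to a child, and the same sum, with all $r$ types varying, equals $\Phi$.

The sum in (7) has exponentially many terms. The next lemma evaluates it efficiently.

**Lemma 2.6** *In time $2^{(kq)^{O(1)}}(r+1)$ one can construct gates that compute the right side of (7), provided that $\sigma$ is realizable or $t$ is the root.*

**Proof:** Color $R$ greedily so that distinct indices within distance $16k^2q$ get different colors. Since degrees are less than $k$, at most $k^{16k^2q}$ colors are needed.

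For a set $\Gamma$ of fewer than $4kq$ colors, let $U$ be the set of indices with a color in $\Gamma$. Link two members of $U$ if their distance is at most $4k$, and call the resulting components the *clusters of $\Gamma$*. Distinct clusters are at distance more than $4k$. Each cluster has at most $|\Gamma|$ members. Otherwise it would contain $|\Gamma|+1$ members connected by links; these are at pairwise distance at most $4k|\Gamma|\le16k^2q$, yet two of them share a color.

Assign to each configuration a *signature* $(a,J,\Gamma,j)$, where:

- $a$ is the supply of $W_t$;
- $J$ is the set of services with fewer than $4k$ active parts;
- $\Gamma$ is the set of colors of the parts that are active for some service in $J$;
- for $\alpha\in J$, $j^\alpha$ is the sum of $\mu^\alpha(Q)$ over the clusters $Q$ of $\Gamma$.

We have $|\Gamma|<4kq$. Taking $Y=\emptyset$ in the definition of $\mu$ shows that $j^\alpha\le4k^2$. So the number of signatures is bounded, and it suffices to sum the terms of (7) with one given signature.

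Fix a signature. For $\alpha\notin J$, Corollary 2.4 gives $b^\alpha$ and all $\sigma_i^\alpha$. For $\alpha\in J$, we apply Lemma 2.5 to the clusters of $\Gamma$. In particular, the signature determines $b$.

For $\alpha\in J$, every part outside $U$ is inactive, so its type is known. (If the prescribed type $\tau_r=\sigma$ contradicts this, the sum is 0.) The set $N(Q(i)+i)$ lies within distance $3k$ of $Q(i)$, or within distance $k$ of $i$ when $Q(i)=\emptyset$. In both cases it meets $U$ only in $Q(i)$. By (5), *the tuple $\sigma_i$ is determined by the signature and the types $\tau_l^\alpha$ with $l\in Q(i)$, $\alpha\in J$*. It can be computed in bounded time, by trying all sets $Y$ in the definitions of $\mu$ and $\mu_i$.

Order $R$ so that the indices $i$ with the same nonempty $Q(i)$ form a consecutive block. The block of a cluster contains that cluster. Scan $R$ in this order, making the following choices.

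- On entering the block of a cluster $Q$, choose $\tau_l^\alpha$ for all $l\in Q$ and $\alpha\in J$.
- At each index $i$, choose $\tau_i^\alpha$ for all $\alpha\notin J$. Now $\tau_i$ and $\sigma_i$ are known. Multiply by the gate for $D_i(\tau_i,\sigma_i)$, or by 0 if the computed $\sigma_i$ is not a candidate.

All choices are among the types allowed in a configuration. The *state* of the scan consists of:

- the types chosen for the current cluster;
- for each service, the number of active parts seen, truncated at $4k$;
- the set of colors seen on parts that are active for a service in $J$;
- for $\alpha\in J$, the sum of $\mu^\alpha$ over the clusters entered so far.

Abandon a run if one of the last sums exceeds $j^\alpha$. Accept a completed run if the services whose counters are below $4k$ are exactly those in $J$, the set of colors is $\Gamma$, and the sums equal $j$.

Accepted runs correspond bijectively to the configurations with the given signature. The product along such a run is $\prod_iD_i(\tau_i,\sigma_i)$. The runs are paths in a layered graph with $O(r+1)$ layers and a bounded number of states and transitions per layer. The sum of the products over accepted runs is computed layer by layer, with one multiplication and one addition per transition. Multiplying by $y[h,a,b]$ and summing over signatures gives (7). □

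We run this construction for every pair of candidates $(\tau,\sigma)$. There is no need to test whether $\sigma$ is realizable: the time bound holds regardless, and the invariant makes no claim when it is not. The sum of $r+1$ over all vertices of $T$ is $O(|V(T)|)\le k^{O(k^2)}n$. This gives the stated bounds on size and time, and Theorem 1.1 is proved.

## 3 Proof of Theorem 1.2

The circuit computes $\Phi$ as a polynomial with nonnegative integer coefficients. It therefore evaluates $\Phi$ correctly under any substitution from a commutative semiring. In each case below, we substitute the zero of the semiring for $y[v,a,b]$ unless $a\in\{0,k\}^q$. The surviving monomials correspond to $q$-tuples of source sets. Except in (ii) we take $q=1$, and for problems with demands we take $k=\max\{2,\Delta\}$.

For a separable objective, use the semiring $(\mathbb R\cup\{\infty\},\min,+)$ with

$$y[v,0,b]=\pi_v(b),\qquad y[v,k,b]=c(v)+\pi_v(b).$$

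The output is the optimal value. To find an optimal set, search backwards from the output, following one minimizing input of each addition gate and both inputs of each multiplication gate. The variables reached form an optimal monomial. Solutions in (i) and (ii) are recovered similarly.

(i) Use sequences indexed by $0,\dots,p$, with coordinatewise maximum as addition and truncated $(\max,+)$-convolution as multiplication. The sequence $y[v,a,b]$ is $-\infty$ except at position $0$ if $a=0$, and at position $c(v)$ if $a=k$ and $c(v)\le p$. There it equals the weight of $v$ if $b\ge d(v)$, and 0 otherwise. The largest entry of the output is the optimum, and each gate takes $O(p^2)$ time.

(ii) Use $(\min,+)$ with $q$ services. Put $y[v,a,b]=\infty$ if $a$ has at least two nonzero coordinates, or if some coordinate of $b$ is less than $d(v)$. Otherwise put $y[v,a,b]=0$ if $a=0$, and $y[v,a,b]=c(v)$ if $a\ne0$.

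(iii) Use ordinary arithmetic, with $y[v,a,b]=0$ for $b<d(v)$. For $b\ge d(v)$, the substitution $y[v,0,b]=y[v,k,b]=1$ counts the feasible sets. If $v$ is a source with probability $\theta_v$, then $y[v,k,b]=\theta_v$ and $y[v,0,b]=1-\theta_v$ give the probability of feasibility.

(iv) We use the standard passage from a dynamic program to a linear program [9]. Put $y[v,a,b]=0$ for $b<d(v)$, and otherwise $y[v,0,b]=1$ and $y[v,k,b]=z_v$. This gives a circuit for

$$\sum_{S\text{ feasible}}\ \prod_{v\in S}z_v .$$

Remove the gates that compute zero, and then those from which the output cannot be reached.

Introduce a nonnegative variable for each wire. The *load* of the output is 1, and the load of any other gate or input is the sum over its outgoing wires. At an addition gate, require the incoming wires to sum to the load. At a multiplication gate, require each incoming wire to equal the load. We claim that the vectors of loads of the inputs $z_v$ form exactly the desired convex hull.

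A monomial is obtained by unfolding the circuit from the output, taking one input at each addition and both inputs at each multiplication. Counting how often each wire is used gives a solution of the system, and its loads at the inputs $z_v$ are the exponents of the monomial. So every feasible set is represented.

Conversely, given a solution, unfold the circuit at random, choosing each incoming wire of an addition gate with probability proportional to its value. By induction from the output, the expected number of visits to each gate or input equals its load. Every outcome is the monomial of a feasible set. Hence the vector of loads of the $z_v$ is a convex combination of incidence vectors of feasible sets. This completes the proof of Theorem 1.2.

## 4 Proof of Theorem 1.3

Both statements use one encoding of a covering problem by flows; compare the hardness proofs in [11]. Given a graph $H$, subdivide each of its edges, and join all subdivision nodes to a new node $h$. Let $G$ be the resulting network, with unit capacities.

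**Lemma 4.1** *For $S\subseteq V(H)$, the value $\lambda_G(h,S)$ is the number of edges of $H$ with an end in $S$.*

**Proof:** Consider a cut separating $S$ from $h$, and let $S'\supseteq S$ be the set of nodes of $H$ on the side of $S$. When placed on its cheaper side, a subdivision node contributes 1 to the cut if its edge has an end in $S'$, and 0 otherwise. The total is smallest for $S'=S$. □

For (i), give $h$ demand $|E(H)|$ and all other nodes demand 0. Give the nodes of $H$ cost 1 and all other nodes cost $|V(H)|+1$. By Lemma 4.1, the optimal source sets are the minimum vertex covers of $H$, and $\Delta=|E(H)|$. Under the Exponential Time Hypothesis, Vertex Cover has no $2^{o(|V(H)|+|E(H)|)}$ time algorithm [4]. This proves (i).

For (ii), let $H$ be a simple cubic expander with $\nu$ nodes, where $\nu$ is large in terms of $w$. For distinct $s,s'\in V(H)$, the value $\lambda_G(h,\{s,s'\})$ is 5 if they are adjacent in $H$, and 6 otherwise. Suppose that a network $G'$ of treewidth at most $w$ has the same values, truncated at 6.

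By the balanced separator property of treewidth, the nodes of $G'$ can be partitioned into $A,M,A'$ such that $|M|\le w+1$, no edge joins $A$ to $A'$, and each of $A,A'$ contains at most $2\nu/3$ nodes of $H$. Move $h$ into $M$. For $s\in A\cap V(H)$ and $Z\subseteq M-h$, let $g_s(Z)$ be the minimum capacity, truncated at 6, of a cut $\delta(Y)$ in $G'[A\cup M]$ with $s\in Y$ and $Y\cap M=Z$.

The function $g_s$ determines $\min\{6,\lambda_{G'}(h,\{s,s'\})\}$ for all $s'\in A'$. So it determines which nodes of $A'\cap V(H)$ are adjacent to $s$ in $H$. There are at most $7^{2^{w+1}}$ such functions, and at most three nodes of $H$ have a given common neighbor. Hence at most $9\cdot7^{2^{w+1}}+3(w+1)$ edges of $H$ leave $A\cap V(H)$. But this set has between $\nu/3-w-1$ and $2\nu/3$ nodes, so by expansion $\Omega(\nu)$ edges leave it. For large $\nu$ this is a contradiction, and Theorem 1.3 follows.

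**Remark** The dependence on $\Delta$ in Theorem 1.2 is $2^{\Delta^{O(1)}}$, while Theorem 1.3 excludes only $2^{o(\Delta)}$. We leave open whether undirected SL can be solved in time $2^{O(\Delta)}(n+m)$.
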